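# Order-independent bounds for the Hadamard product of an $M$-matrix and its inverse in terms of the Fan square

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a nonsingular $M$-matrix with unit diagonal, and let $\tau$ denote the minimum eigenvalue. If $\tau(A)\ge\kappa>0$ and the Fan square satisfies $\tau(A\star A)\ge\delta>0$, we prove that $\tau(A\circ A^{-1})$ is at least an absolute constant times $\kappa+\delta\sqrt{\kappa\log(e/\delta)}$. For $\kappa,\delta\le\frac12$, this is the best order-independent bound up to the constant. If $A$ is row diagonally dominant and its off-diagonal entries have modulus at most $s<1$, we prove that $\tau(A\circ A^{-1})\ge\max\{s,\frac12\}(1-s)$, however close $A$ is to singularity. Examples show that this cannot be raised above $1-s$.

## 1. Introduction

Write $N=\{1,\dots,n\}$, and let $\mathcal M_n$ be the set of nonsingular $M$-matrices of order $n$. The spectral radius is denoted by $\rho$, and the smallest real eigenvalue of an $M$-matrix by $\tau$. The Hadamard product is $A\circ B=(a_{ij}b_{ij})$. The Fan product $A\star B$ has diagonal entries $a_{ii}b_{ii}$ and off-diagonal entries $-a_{ij}b_{ij}$. Standard facts about $M$-matrices are taken from [1].

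For $A\in\mathcal M_n$, let $J_A=I-\operatorname{diag}(a_{11},\dots,a_{nn})^{-1}A$ be the Jacobi matrix, and put
$$\kappa(A)=1-\rho(J_A),\qquad \delta(A)=1-\rho(J_A\circ J_A).$$
Both numbers lie in $(0,1]$. When $A$ has unit diagonal, they equal $\tau(A)$ and $\tau(A\star A)$. The three numbers $\kappa(A)$, $\delta(A)$ and $\tau(A\circ A^{-1})$ do not change when $A$ is multiplied on either side by a positive diagonal matrix.

Guo, Li and Leng [7] estimate Fan products through the largest off-diagonal entries of the factors, and through Fan squares. They also study $\tau(A\circ B^{-1})$. Putting these parts of their paper together raises a question:

*How large must $\tau(A\circ A^{-1})$ be, in any order, if the Fan square of $A$ is far from singular, or if the off-diagonal entries of $A$ are bounded away from the diagonal ones?*

Section 2 shows that, for row diagonally dominant matrices, the second condition alone gives a positive bound. Section 3 proves, for every $A\in\mathcal M_n$, that
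$$\tau(A\circ A^{-1})\ge\theta\Big(\kappa+\delta\sqrt{\kappa\log(e/\delta)}\Big),\qquad \kappa=\kappa(A),\quad\delta=\delta(A),$$
where $\theta>0$ is an absolute constant. Section 4 gives matching examples for $\kappa,\delta\le\frac12$, and shows that the gain is lost for $A\circ B^{-1}$ with $B\ne A$.

## 2. A lower bound for diagonally dominant $M$-matrices

Fiedler, Johnson, Markham and Neumann [5] proved that $0<\tau(A\circ A^{-1})\le1$. For $n\ge2$, Fiedler and Markham [6] conjectured that
$$\tau(A\circ A^{-1})\ge 2/n, \tag{2.1}$$
and proofs were given by Song [10], Yong [12] and Chen [3]. Xiang [11] obtained
$$\tau(A\circ A^{-1})\ge\max\Big\{1-\rho(J_A)^2,\ \frac{1+\rho(J_A)^{1/(n+2)}}{1+(n-1)\rho(J_A)^{1/(n+2)}}\Big\}. \tag{2.2}$$
Later bounds, such as those in [9] and the sequences in [13, 14], rest on estimates for the entries of $A^{-1}$.

Recently, Chauhan, Mondal and Sushmitha [2] revisited the sharpness of (2.1). They showed that $\rho(J_A)\to1$ need not force $\tau(A\circ A^{-1})\to2/n$. We give a condition under which $\tau(A\circ A^{-1})$ stays away from zero even when $n\to\infty$ and $\rho(J_A)\to1$ together.

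We use the usual probabilistic description of the inverse (see [4]). Let $A=I-P\in\mathcal M_n$, where $P\ge0$ has zero diagonal and row sums at most $1$. Let $X_0,X_1,\dots$ be the Markov chain that moves from $i$ to $j$ with probability $p_{ij}$ and is killed with the remaining probability. Write
$$A^{-1}=(\beta_{ij}),\qquad f_{ij}=\beta_{ij}/\beta_{jj},\qquad \varepsilon_j=1/\beta_{jj}.$$
For the chain started at $i$:

- $\beta_{ij}$ is the expected number of visits to $j$;
- $f_{ij}$ is the probability of visiting $j$;
- $\varepsilon_i$ is the probability of never returning to $i$.

The Markov property gives the following known facts. The first inequality is the path product property [8].

**Lemma 2.1.** *For all $i,j,k$, we have $f_{ij}f_{jk}\le f_{ik}$ and $\varepsilon_i=1-\sum_kp_{ik}f_{ki}$. For $i\ne j$,*
$$f_{ij}=\sum_kp_{ik}f_{kj},\qquad \max\{\varepsilon_i,\varepsilon_j\}\le1-f_{ij}f_{ji}\le(1-f_{ij})+(1-f_{ji}).$$

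**Lemma 2.2.** *For $0\le\lambda<1$, let $T_\lambda=\big(p_{ij}f_{ij}/(1-\lambda\varepsilon_j)\big)$. Then $\tau(A\circ A^{-1})\ge\lambda$ if and only if $\rho(T_\lambda)\le1$.*

**Proof.** We have $A\circ A^{-1}-\lambda I=(I-T_\lambda)\operatorname{diag}(\beta_{jj}-\lambda)$, and $\beta_{jj}\ge1$. Both conditions say that this is a possibly singular $M$-matrix. $\Box$

**Theorem 2.1.** *Let $0<s<1$. If $A\in\mathcal M_n$ is row diagonally dominant, not necessarily strictly, and $|a_{ij}|\le s\,a_{ii}$ for all $i\ne j$, then*
$$\tau(A\circ A^{-1})\ge\max\{s,\tfrac12\}\,(1-s). \tag{2.3}$$

**Proof.** Scale the rows so that $A=I-P$, and let $\lambda$ be the right side of (2.3). Put
$$z_j=\frac1{1-\lambda\varepsilon_j},\qquad m_{jk}=\min\{z_j,z_k\}\max\{\varepsilon_j,\varepsilon_k\}.$$
For $\lambda\le\xi\le1-\lambda$, we have
$$m_{jk}\ge\xi z_j\varepsilon_j+(1-\xi)z_k\varepsilon_k. \tag{2.4}$$
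Indeed, by symmetry we may take $\varepsilon_j\ge\varepsilon_k$. The difference of the two sides is then $z_jz_k(\varepsilon_j-\varepsilon_k)(1-\xi-\lambda\varepsilon_j)\ge0$.

Fix $i$ and write $p_j=p_{ij}$. By Lemma 2.1, the $i$th row sum of $T_\lambda$ is
$$\sum_{j,k}p_jp_kf_{kj}z_j\le\sum_jp_j^2z_j+\sum_{j<k}p_jp_k(z_j+z_k-m_{jk}).$$
Every term on the right is nonnegative. We may therefore append indices with $\varepsilon_j=0$, $z_j=1$ and $p_j\le\min\{s,\frac12\}$ until $\sum_jp_j=1$. The right side then equals
$$1+\lambda\sum_jp_jz_j\varepsilon_j-\sum_{j<k}p_jp_km_{jk}. \tag{2.5}$$

**Case 1.** All $p_j\le\frac12$. Then $\lambda\le\frac12(1-p_j)$ for every $j$. By (2.4) with $\xi=\frac12$, the last sum in (2.5) is at least $\frac12\sum_jp_j(1-p_j)z_j\varepsilon_j$.

**Case 2.** Some $p_j$, say $p_1$, exceeds $\frac12$. Then $\lambda=s(1-s)\le p_1(1-p_1)$. Keep only the pairs $(1,k)$ and apply (2.4) with $\xi=p_1$. The last sum in (2.5) is at least $p_1(1-p_1)\sum_jp_jz_j\varepsilon_j$.

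In both cases (2.5) is at most $1$, and Lemma 2.2 gives (2.3). $\Box$

**Example 2.1.** Let $\Pi$ be the cyclic shift of order $n=10^4$, and let $A=I-\frac y2(\Pi+\Pi^2)$ with $y=0.9999$. The bounds (2.1) and (2.2) both give about $0.0002$.

The Brauer-type bound quoted in [7, (4.4)] gives $\beta_{11}(1-y^2)$. A return to the starting point takes at least $n/2$ steps, so this is at most $(1-y^2)/(1-y^{n/2})<0.00051$.

Theorem 2.1 gives $\tau(A\circ A^{-1})>0.25$.

**Example 2.2.** Let $A=I-\sum_{k=1}^ms(1-s)^{k-1}\Pi^k$, of order $n>m$. For fixed $m$ and $n\to\infty$, the paths that wind around the cycle become negligible. Hence $\beta_{11}\to1$ and, by induction on $k$, $\beta_{1,1+k}\to s$ for $1\le k\le m$.

The matrix $A\circ A^{-1}$ is circulant, so its minimum eigenvalue is its row sum. This tends to $1-s+s(1-s)^m$. Thus no order-independent bound in Theorem 2.1 can exceed $1-s$. In particular, (2.3) is within a factor $2$ of the optimum, and is asymptotically exact as $s\to1$.

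**Remark 2.1.** Theorem 4.1 of [7] is stated with $s_i=\max_{j\ne i}|a_{ij}|$, but its proof uses a different quantity of the same name. The printed statement fails. For $A=B$ of order $3$, with unit diagonal and off-diagonal entries $-0.4$, it gives the lower bound $51/35>1$. We do not use that theorem.

## 3. A lower bound in terms of the Fan square

The order-independent part of (2.2) is $1-\rho(J_A)^2$, which is at most $2\kappa(A)$. When $\delta(A)$ is bounded below, we will replace this by a multiple of $\sqrt{\kappa(A)}$.

The proof estimates the powers of $T_\lambda$ path by path. The difficult paths are those with long stretches on which the chain has almost no choice. The Fan square supplies a potential that decreases along such stretches. The path must then climb back, and we show that climbing is expensive.

In the lemmas of this section, $A=I-P$ is as in Section 2 and every row sum of $P$ equals $1-\kappa$, where $\kappa>0$. We assume that there are real numbers $\phi_i$, called *levels*, with
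$$p_{ij}\le\exp(\phi_i-\phi_j-\delta/2). \tag{3.1}$$
We also assume that $\delta>0$ is at most a sufficiently small absolute constant $\delta_1$, and that $\kappa\le\delta^2\ell$, where
$$\ell=\log(1/\delta),\qquad h=(\kappa\ell)^{-1/2},\qquad L=\lceil8h/\delta\rceil,\qquad G=3\log(1/\kappa).$$
For small $\delta_1$, these assumptions give
$$1\le\ell\le\log(1/\kappa),\qquad h\ge1/(\delta\ell),\qquad G\le h/100.$$
The letter $C$ denotes absolute constants.

For $V\subseteq N$, write $\beta_i(V)=\sum_{k\in V}\beta_{ik}$. Then
$$\beta_i(N)=1/\kappa=\ell h^2,\qquad \beta_i(V)\ge f_{ij}\beta_j(V).$$

A *step* is a pair $(i,j)$ with $p_{ij}>0$. Its *height* is $\phi_j-\phi_i$, and its *cost* is
$$c_{ij}=\log\frac1{f_{ij}}+w_{ij}+\log_+\frac{\kappa^2}{p_{ij}},\qquad\text{where } w_{ij}=(1-p_{ij})(1-f_{ji}).$$
Lemma 2.1 gives $\varepsilon_i\ge p_{ij}(1-f_{ji})$. With the other parts of that lemma and (3.1), this yields
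$$(1-p_{ij})\varepsilon_j\le(1-p_{ij})(1-f_{ij}f_{ji})\le c_{ij},\qquad \varepsilon_j\le\varepsilon_i+c_{ij}, \tag{3.2}$$
$$\phi_j-\phi_i\le2\log(1/\kappa)+c_{ij}. \tag{3.3}$$
In particular, a step of cost at most $\ell$ has height at most $G$.

A *path* $\gamma=(x_0,\dots,x_t)$ is a sequence of consecutive steps, and vertices may repeat. Let $P(\gamma)$ and $F(\gamma)$ be the products of $p_{ij}$ and of $f_{ij}$ along $\gamma$, and let $c(\gamma)$ be its total cost. Its *rise* is $\phi_{x_t}-\phi_{x_0}$. Note that $f_{x_0x_t}\ge e^{-c(\gamma)}$. The symbol $\sum_\gamma$ denotes a sum over all paths with a given first vertex and a given length.

**Lemma 3.1.** *We have $\sum_\gamma P(\gamma)F(\gamma)e^{c(\gamma)/7}\le4/3$.*

**Proof.** Fix $i$, and put $p_j=p_{ij}$, $y=1-\kappa$ and $R=\sum_jp_j(1-f_{ij})$. By Lemma 2.1,
$$y-R=\sum_{j,k}p_jp_kf_{kj}\le y^2-\tfrac12\sum_jp_j(y-p_j)\varepsilon_j.$$
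Hence $\sum_jp_j(1-p_j)\varepsilon_j\le2R$. The same lemma gives $\sum_jp_j(1-f_{ji})=\varepsilon_i-\kappa$ and
$$w_{ij}+\varepsilon_j\le(1-f_{ji})+(1-p_j)\varepsilon_j+p_j(1-f_{ij}).$$
Therefore $\sum_jp_j(w_{ij}+\varepsilon_j)\le\varepsilon_i-\kappa+3R$. Since $\sum_jf_{ij}\le1/\kappa$, summing over the steps from $i$ gives
$$\sum_jp_jf_{ij}\Big(3+\varepsilon_j+w_{ij}+\frac{4\kappa^2}{p_j}\Big)\le3(y-R)+(\varepsilon_i-\kappa+3R)+4\kappa=3+\varepsilon_i.$$

Let $W(\gamma)$ be the product of $1+w_{ij}/4+\kappa^2/p_{ij}$ along $\gamma$. Iterating the last inequality and using $3\le3+\varepsilon_j\le4$, we obtain $\sum_\gamma PFW\le4/3$.

Each factor of $W$ is at least $e^{w_{ij}/5}$ and at least $\kappa^2/p_{ij}$. Thus $Fe^{c/7}\le(FW)^{6/7}$. Hölder's inequality and $\sum_\gamma P\le1$ finish the proof. $\Box$

Next we use a last-exit argument. The step from $X_u$ to $X_{u+1}$ is called step $u$. It is *open at time $t>u$* if the chain is alive at time $t$ and $X_u\notin\{X_{u+1},\dots,X_t\}$. The same term is used for a fixed path.

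Put $a_u=1-p_{X_uX_{u+1}}$. Given $q>0$, let $\sigma$ be the last time $t$ at which the chain is alive and $c(X_0,\dots,X_t)\le q$. The event $u<\sigma$ is determined by $X_0,\dots,X_{u+1}$, and the costs of the steps $u<\sigma$ sum to at most $q$.

**Lemma 3.2.** *Let $V\subseteq N$. Conditionally on $X_0,\dots,X_{u+1}$, with $(X_u,X_{u+1})=(i,j)$, we have*
$$a_u\Pr(\text{$i$ is never visited after time $u$})\le c_{ij},$$
$$a_u\,\mathbb E\,\#\{t:\ \text{step $u$ is open at $t$},\ X_t\in V\}\le c_{ij}\,\beta_j(V).$$

**Proof.** The first left side is $w_{ij}$. The expectation in the second line equals $\beta_j(V)-f_{ji}\beta_i(V)$, which is at most $(1-f_{ij}f_{ji})\beta_j(V)$. Now apply (3.2). $\Box$

The sets $V_r=\{i:rh\le\phi_i<(r+1)h\}$, for $r\in\mathbb Z$, are called *bands*. A *crossing* of a band $V$ is a path that starts and ends in $V$, has cost at most $1$, and has rise at least $h/2$. Its *weight* $b$ is the sum of $1-p_{ij}$ over those of its steps that start in $V$ and are open at its end.

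**Lemma 3.3.** *Let $M>0$ and $0<b_0\le h$. Consider the event that $(X_0,\dots,X_\sigma)$ contains a crossing of some band $V$ with $\min\{h,b\}\le b_0$ and with $\beta_x(V)\le M$ at each of its vertices $x$. From any starting vertex, this event has probability at most $Cqb_0M^2/h^5$.*

**Proof.** Consider a step $(i,j)$ with both ends in a band $V$, cost at most $1$, and height $g>0$. Put $m=\lceil g\rceil$. By (3.1),
$$1-p_{ij}\ge1-e^{-g}\ge g/(2m).$$
Call the step

- *costly* if $c_{ij}\ge16g/h$;
- *dense* if $\beta_i(\{k\in V:\phi_j-m<\phi_k\le\phi_j\})\ge100Mm/h$;
- *rare* if it is neither.

For a rare step, (3.2) gives
$$\beta_{ij}=f_{ij}/\varepsilon_j\ge e^{-1}(1-p_{ij})/c_{ij}\ge h/(32em).$$
Fix $i$ and $m$. The highest of the corresponding rare steps is not dense, and the set in that definition contains the endpoints of all of them. So there are at most $CMm^2/h^2$ such steps. Each has $p_{ij}\le e^{1-m}$, and consequently
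$$\sum_{j:\ (i,j)\text{ rare}}p_{ij}\lceil\phi_j-\phi_i\rceil^3\le CM/h^2. \tag{3.4}$$

Define $Y=\sum a_u\lceil\phi_{X_{t+1}}-\phi_{X_t}\rceil^3$, where the sum is over the pairs $u<t$ such that:

- $u<\sigma$, and step $u$ is open at time $t$;
- $X_{u+1}$ and $X_t$ lie in one band $V$, with $\beta_{X_{u+1}}(V)\le M$;
- step $t$ is rare.

By (3.4) and Lemma 3.2, we have $\mathbb EY\le CqM^2/h^2$. By Markov's inequality, it suffices to show that a crossing as in the statement forces $Y\ge h^3/(Cb_0)$.

Let this crossing run from $x$ to $x'$. For each real $a$ with $\phi_x+G<a\le\phi_{x'}-G$, take its last step that starts below level $a$. This step $(i,j)$ is open at the end of the crossing, has both ends in $V$, and satisfies $a\in(\phi_i,\phi_j]$. The chosen steps therefore cover a set of levels of length at least $h/2-2G$.

The costly steps cover length at most $h/16$. For a dense step, $f_{xi}\ge e^{-1}$ shows that the vertices of $V$ with levels in $(\phi_j-m,\phi_j]$ have $\beta_x$-mass at least $100Mm/(eh)$. Pass to a subfamily of these intervals with the same union and multiplicity at most two. Since $\beta_x(V)\le M$, the union has length at most $2eh/100<h/16$.

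Hence the chosen rare steps have total height at least $3h/8-2G$. List them in order of time, with heights $g_l$. Put
$$m_l=\lceil g_l\rceil,\qquad\omega_l=g_l/m_l\le1,\qquad\Omega_l=\omega_1+\dots+\omega_l,$$
and let $\Omega$ be the sum of all the $\omega_l$.

The steps with $\Omega_l\le2$ have total height at most $2(G+1)$. So the others have total height $\Gamma\ge h/4$, and they satisfy $\Omega_{l-1}\ge\Omega_l/2$. Each $\omega_l$ is at most twice the value of $1-p_{ij}$ on its step. Therefore $4Y\ge\sum_{\Omega_l>2}m_l^3\Omega_l$. By Hölder's inequality,
$$\Gamma=\sum_{\Omega_l>2}\omega_lm_l\le\Big(\sum_{\Omega_l>2}\omega_lm_l^3\Omega_l\Big)^{1/3}\Big(\sum_l\omega_l\Omega_l^{-1/2}\Big)^{2/3}\le(4Y)^{1/3}(2\sqrt\Omega)^{2/3}.$$
Finally, $\Omega\le2b$ and $\Omega\le2+\Gamma\le2\Gamma$. Thus
$$Y\ge\frac{\Gamma^3}{32\min\{\Gamma,b\}}\ge\frac{h^3}{2048\min\{h,b\}}\ge\frac{h^3}{2048\,b_0}.\qquad\Box$$

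We now define two families of unlikely paths. Here $\eta>0$ is a small absolute constant, chosen before $\delta_1$.

- The family $\mathcal C_1$ consists of the crossings of a band $V$ that either have $\beta_x(V)\le\eta h^2$ at every vertex $x$, or have weight at most $h/\ell^3$.
- A path in $\mathcal C_2$ is a crossing of a band $V$, of weight greater than $h/\ell^3$, followed by a continuation outside $V$. We require that the continuation either (a) has at least $L$ steps, or (b) ends at a vertex $v$ with $f_{vi}\le\frac12$ for every vertex $i$ of the crossing.

Let $\nu_k(\gamma)$ be the largest number of subpaths of $\gamma$ that belong to $\mathcal C_k$ and occupy disjoint sets of time steps. Put
$$\Psi(\gamma)=c(\gamma)+\nu_1(\gamma)+\ell\,\nu_2(\gamma).$$
The values of $\Psi$ on such disjoint subpaths of $\gamma$ sum to at most $\Psi(\gamma)$.

**Lemma 3.4.** *We have $\sum_\gamma P(\gamma)F(\gamma)e^{\Psi(\gamma)/40}\le2$.*

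**Proof.** First take $q=2$. Apply Lemma 3.3 with $(M,b_0)=(\eta h^2,h)$ and with $(M,b_0)=(\ell h^2,h/\ell^3)$. The probability that $(X_0,\dots,X_\sigma)$ contains a member of $\mathcal C_1$ is at most $C(\eta^2+1/\ell)$. Our choice of $\eta$ and $\delta_1$ makes this at most $1/8$.

Next take $q=\ell$. A member of $\mathcal C_2$ of type (a) in $(X_0,\dots,X_\sigma)$ forces
$$\sum_{u<\sigma}a_u\,\#\{t:\text{step $u$ is open at $t$}\}\ge Lh/\ell^3.$$
By Lemma 3.2, the left side has mean at most $\ell/\kappa=\ell^2h^2$. So this event has probability at most $\ell^5\delta$.

For type (b), let $Z$ be the sum of $a_u$ over those $u<\sigma$ for which $X_u$ is never visited again. Lemma 3.2 gives $\mathbb EZ\le\ell$. Let $t^*$ be the first time at which a subpath of type (b) is completed. On the event $t^*\le\sigma$, the conditional mean of $Z$ given the path up to $t^*$ is at least $h/(2\ell^3)$. Hence
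$$\Pr(t^*\le\sigma)\le2\ell^4/h\le2\ell^5\delta.$$

Now fix $k\in\{1,2\}$. Cut a path at the first time at which it contains a member of $\mathcal C_k$, and repeat on the remainder. This produces $\nu_k$ complete blocks and a final part.

From any vertex, the possible complete blocks are disjoint events for the chain. Separating them according to whether their cost exceeds $q$, we see that the sum of $Pe^{-c}$ over them is at most
$$\tfrac18+e^{-2}\le\tfrac12e^{-1/2}\quad(k=1),\qquad 3\ell^5\delta+\delta\le\tfrac12e^{-\ell/2}\quad(k=2).$$
The final parts of a prescribed length have total probability at most $1$. Summing over the number of blocks gives
$$\sum_\gamma Pe^{-c+\nu_1/2}\le2,\qquad\sum_\gamma Pe^{-c+\ell\nu_2/2}\le2.$$
Combine Lemma 3.1 with these two bounds by Hölder's inequality, with weights $\frac9{10},\frac1{20},\frac1{20}$. Since $F\le F^{9/10}$ and $\frac9{70}-\frac1{10}\ge\frac1{40}$, the result follows. $\Box$

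**Lemma 3.5.** *If each of the last $L+1$ vertices of a path $\gamma$ lies at least $\Delta$ above its first vertex, then $\Delta\le2h+Ch\Psi(\gamma)$.*

**Proof.** **Case 1.** Suppose that $\Psi(\gamma)<\ell$, where for the moment $\gamma=(x_0,\dots,x_t)$ is an arbitrary path. Then $\nu_2(\gamma)=0$ and every step has height at most $G$.

Let $t_r$ be the last time at which the level is below $rh$. Consider the integers $r$ with $\phi_{x_0}<rh$ and $(r+1)h\le\phi_{x_t}$. For each of them, the subpath $\gamma_r$ from time $t_r+1$ to time $t_{r+1}$ starts and ends in $V_r$ and rises by at least $h-2G$. After it, $\gamma$ avoids $V_r$.

Call $r$ *good* if the subpath from $t_r$ to $t_{r+1}$ has cost at most $1$ and $\gamma_r\notin\mathcal C_1$. At most $\Psi(\gamma)$ of the integers considered are not good. If $r$ is good, then $\gamma_r$ is a crossing of weight greater than $h/\ell^3$. Since $\nu_2(\gamma)=0$, it follows that
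$$t-t_{r+1}<L,\qquad f_{x_ti}>\tfrac12\ \text{ for some vertex $i$ of $\gamma_r$}. \tag{3.5}$$

Under the hypothesis of the lemma, at least $\Delta/h-2$ integers $r$ satisfy $\phi_{x_0}<rh$ and $(r+1)h\le\phi_{x_0}+\Delta$. They all have $t_{r+1}<t-L$, so none is good. This proves the lemma in Case 1.

We also need a bound on the rise of an arbitrary path in this case. Suppose that $r$ and $r+1$ are both good. Some vertex $x$ of $\gamma_{r+1}$ has $\beta_x(V_{r+1})>\eta h^2$, and the vertex $i$ in (3.5) has $f_{ix}\ge e^{-2}$. Therefore
$$\beta_{x_t}(V_{r+1})\ge\eta h^2/(2e^2).$$
Since $\beta_{x_t}(N)=\ell h^2$, there are at most $2e^2\ell/\eta$ such $r$. So at most $1+2\ell+2e^2\ell/\eta$ integers were considered in all. Thus *every path with $\Psi<\ell$ rises by less than $H=C_1\ell h$*, for an absolute constant $C_1$.

**Case 2.** Suppose that $\Psi(\gamma)\ge\ell$. Cut $\gamma$ successively at the first time at which the current piece has risen by at least $H$.

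Each complete piece $\gamma'$ has $\Psi(\gamma')\ge\ell$. By (3.3), its rise is at most
$$H+2\log(1/\kappa)+c(\gamma')\le Ch\Psi(\gamma').$$
The final piece rises by less than $H\le C_1h\Psi(\gamma)$. Adding these bounds proves the lemma. $\Box$

**Theorem 3.1.** *There is an absolute constant $\theta>0$ such that, for every $n$ and every $A\in\mathcal M_n$,*
$$\tau(A\circ A^{-1})\ge\theta\Big(\kappa(A)+\delta(A)\sqrt{\kappa(A)\log\big(e/\delta(A)\big)}\Big). \tag{3.6}$$

**Proof.** For $n=1$ the assertion holds with $\theta\le\frac12$. Let $n\ge2$.

**Case 1.** Suppose that $A$ is irreducible. Put $\kappa=\kappa(A)$ and $\delta=\min\{\delta(A),\delta_1\}$. After diagonal scaling, $A=I-P$ and all row sums of $P$ equal $1-\kappa$. The row sums of $T_\kappa$ are at most $1$, so $\tau(A\circ A^{-1})\ge\kappa$.

It remains to bound $\tau(A\circ A^{-1})$ below by an absolute multiple of $\delta\sqrt{\kappa\ell}$. For this we may assume $\kappa\le\delta^2\ell$. If $z$ is a Perron vector of $P\circ P$, then $p_{ij}^2z_j\le(1-\delta)z_i$. Hence (3.1) holds with $\phi_i=\frac12\log z_i$, and the lemmas above apply.

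Take a path $\gamma=(x_0,\dots,x_{QL})$ with $Q\ge3$, and divide it into segments $S_1,\dots,S_Q$ of $L$ steps each. Let $\mu_k$ be the lowest level among the $L+1$ vertices of $S_k$. Call $k\le Q-2$ *calm* if the sum of $1-p_{ij}$ along $S_kS_{k+1}$ is at most $\frac12$.

If $k$ is not calm, then by (3.2) some vertex of $S_kS_{k+1}$ has $\varepsilon\le2c(S_kS_{k+1})$. By (3.2) again, every vertex of $S_{k+2}$ has $\varepsilon\le3c(S_kS_{k+1}S_{k+2})$. If $k_1<\dots<k_m$ are the calm indices, we conclude that
$$\sum_{u=1}^{QL}\varepsilon_{x_u}\le L\big(2+m+9c(\gamma)\big). \tag{3.7}$$

If $k$ is calm, then the product of $p_{ij}$ along $S_kS_{k+1}$ is at least $\frac12$. By (3.1), any $L$ consecutive steps there rise by at most $\log2-L\delta/2\le-3h$. Starting from a lowest vertex of $S_k$, we get
$$\mu_{k+1}\le\mu_k-3h.$$
On the other hand, apply Lemma 3.5 from a lowest vertex of $S_{k_r+1}$ to the end of $S_{k_{r+1}}$. This gives
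$$\mu_{k_{r+1}}-\mu_{k_r+1}\le2h+Ch\,\Psi(S_{k_r+1}\cdots S_{k_{r+1}}),$$
which is trivial when $k_{r+1}=k_r+1$.

These subpaths are disjoint in time. Summing over $r$ yields
$$m\le1+C\Psi(\gamma)+(\max_i\phi_i-\min_i\phi_i)/h.$$
With (3.7), we obtain
$$\sum_{u=1}^{QL}\varepsilon_{x_u}\le C_2L\,\Psi(\gamma)+C_A,$$
where $C_2\ge1$ is absolute and $C_A$ depends on $A$ but not on $\gamma$ or $Q$.

Put $\lambda=1/(80C_2L)$. Since $(1-\lambda\varepsilon_j)^{-1}\le e^{2\lambda\varepsilon_j}$, Lemma 3.4 bounds every row sum of $T_\lambda^{QL}$ by $2e^{2\lambda C_A}$. Letting $Q\to\infty$ gives $\rho(T_\lambda)\le1$. By Lemma 2.2,
$$\tau(A\circ A^{-1})\ge\lambda\ge\frac{\delta\sqrt{\kappa\ell}}{720\,C_2}.$$

**Case 2.** Suppose that $A$ is reducible, and let $A_r$ be its irreducible diagonal blocks, including those of order one. After a permutation, $A\circ A^{-1}$ is block triangular with diagonal blocks $A_r\circ A_r^{-1}$. We have $\kappa(A_r)\ge\kappa(A)$ and $\delta(A_r)\ge\delta(A)$. The right side of (3.6) is increasing in both parameters, so the result follows from the cases already treated. $\Box$

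If $|a_{ij}|\le s\,a_{ii}$ for all $i\ne j$, then $J_A\circ J_A\le sJ_A$, so $\delta(A)\ge1-s$. This gives a bound without diagonal dominance.

**Corollary 3.1.** *If $A\in\mathcal M_n$ and $|a_{ij}|\le s\,a_{ii}$ for all $i\ne j$, where $0<s<1$, then*
$$\tau(A\circ A^{-1})\ge\theta\,(1-s)\sqrt{\kappa(A)\log\frac e{1-s}}.$$

**Remark 3.1.** The constant $\theta$ produced by the proof is very small. Theorem 3.1 identifies the order of magnitude, while Theorem 2.1 is the bound suited to numerical use. For fixed $\delta(A)$, the ratio of (3.6) to the order-independent bound in (2.2) tends to infinity as $\kappa(A)\to0$.

## 4. Sharpness of the bound in terms of the Fan square

The matrices $I-y\Pi$ that show the sharpness of (2.1) (see [2]) have $\delta(A)\le2\kappa(A)$. They do not test the second term in (3.6), so a different construction is needed.

We use an elementary fact. If all cycles of a nonnegative matrix $T$ pass through one vertex, then $\rho(T)\le1$ if and only if the weights of its simple cycles sum to at most $1$. This follows from $\det(I-xT)=1-\sum_{\gamma}T(\gamma)x^{|\gamma|}$, where the sum is over the simple cycles.

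**Theorem 4.1.** *Let $0<\kappa\le\frac12$ and $0<\delta<1$. Put $d=\lceil(1-\delta)^{-2-1/\delta}\rceil$, so that $d\le16$ when $\delta\le\frac12$. There is a nonsingular $M$-matrix $A$ with unit diagonal, $\tau(A)=\kappa$ and $\tau(A\star A)\ge\delta$, such that*
$$\tau(A\circ A^{-1})\le156\,\kappa+480\,d\,\delta\sqrt{\kappa\log(e/\delta)}. \tag{4.1}$$

**Proof.** In this proof, put
$$\ell=\log(e/\delta),\qquad m=\big\lceil\sqrt{\ell/\kappa}\,\big\rceil,\qquad L=\lfloor m/\delta\rfloor,\qquad k=\lceil\delta/(\kappa m)\rceil,\qquad y=1-\kappa.$$
Then $2\le m\le L$, $L\ge m/(2\delta)$ and $\kappa m^2\le4\ell$.

Define an irreducible stochastic matrix $K$ as follows. Take vertices $v_0,\dots,v_m$.

- For $1\le r\le m$, the chain moves from $v_{r-1}$ to one of $d$ new vertices, chosen uniformly, and from there to $v_r$.
- From $v_m$, it moves directly to $v_0$ with probability $1-\delta$.
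- Otherwise it follows one of $k$ internally disjoint routes from $v_m$ to $v_0$, chosen uniformly. Each route has $L$ steps.

Let $A=I-yK$. Then $\tau(A)=\kappa$, and every cycle passes through $v_0$.

The simple cycles of $(K\circ K)/(1-\delta)$ have total weight
$$\big(d(1-\delta)^2\big)^{-m}\Big(1-\delta+\frac{\delta^2}{k}(1-\delta)^{-L}\Big)\le\big(d(1-\delta)^{2+1/\delta}\big)^{-m}\le1.$$
Hence $\tau(A\star A)\ge\delta$.

Next we estimate $f_{ij}$ on each step. Let $t_j$ be the hitting time of $j$ for the chain $K$. Jensen's inequality gives
$$f_{ij}=\mathbb E_iy^{t_j}\ge y^{\mathbb E_it_j}.$$
If $K_{ij}=1$, then $t_j=1$. Otherwise $i$ is one of the $v_r$, whose mean return time is at most $2m+1+\delta L\le4m$. Each excursion from $i$ begins with the step $(i,j)$ with probability $K_{ij}$. So Wald's identity gives $\mathbb E_it_j\le4m/K_{ij}$.

Call a simple cycle *long* if it uses one of the $k$ routes. Along a long cycle, the product of the numbers $yf_{ij}$ is at least $y^\Theta$, where
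$$\Theta=(2m+L)+4dm^2+4mk/\delta+(m+L)\le4dm^2+4/\kappa+13L.$$

Let $j$ be an inner vertex of a route. Its return time under $K$ is at least $L$ times a geometric random variable with success probability $1/k$. Therefore
$$1-\varepsilon_j\le\frac1{1+k(y^{-L}-1)}\le\frac1{1+k\kappa L}\le\frac23.$$

Now let $0\le\lambda<\tau(A\circ A^{-1})$, so that $\lambda<1$ by [5]. Lemma 2.2 gives $\rho(T_\lambda)\le1$. The long cycles have total $K$-weight $\delta$, and each has $L-1\ge L/2$ vertices with $\varepsilon_j\ge\frac13$. Summing their $T_\lambda$-weights, we obtain
$$1\ge\delta\,y^\Theta e^{\lambda L/6}.$$
Since $\log(1/y)\le2\kappa$, it follows that
$$\lambda L/6\le\log(1/\delta)+2\kappa\Theta\le40d\ell+26\kappa L.$$
Finally, $1/L\le2\delta\sqrt{\kappa/\ell}$, which proves (4.1). $\Box$

Theorems 3.1 and 4.1 together answer the question of Section 1.

**Corollary 4.1.** *For $0<\kappa,\delta\le\frac12$, let $\tau_*(\kappa,\delta)$ be the infimum of $\tau(A\circ A^{-1})$ over the unit-diagonal $M$-matrices of all orders with $\tau(A)\ge\kappa$ and $\tau(A\star A)\ge\delta$. Then*
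$$\theta\le\frac{\tau_*(\kappa,\delta)}{\kappa+\delta\sqrt{\kappa\log(e/\delta)}}\le7680.$$

**Remark 4.1.** Fix $0<s<1$ and take $\delta=1-s^2$ in Theorem 4.1. A diagonal similarity, using the Perron vector of $K\circ K$, makes all off-diagonal entries of $A$ at most $s$ in modulus. Thus the exponent $\frac12$ of $\kappa(A)$ in Corollary 3.1 is optimal for every fixed $s$. In particular, diagonal dominance cannot be dropped from Theorem 2.1.

The factor $d$ grows as $\delta\to1$, and we do not determine the optimal dependence on $1-\delta$ in that range.

**Example 4.1.** The gain from $\kappa$ to $\sqrt\kappa$ does not extend to two different matrices. Arrange $m\ge3$ main vertices in a cycle. Let the chain $K$ pass from each of them to the next through one of two new vertices, chosen uniformly. Put $B=I-yK$, where $0<y<1$. Let $A$ equal $I-\frac y2(\Pi+\Pi^2)$ on the main vertices and the identity on the others. Then
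$$\tau(A)=\tau(B)=1-y,\qquad\tau(A\star A)>\tfrac12,\qquad\tau(B\star B)>1-2^{-1/2}.$$
However, the block of $A\circ B^{-1}$ on the main vertices is circulant, and its row sum gives
$$\tau(A\circ B^{-1})\le\frac{1-(y^3+y^5)/2}{1-y^{2m}}.$$
As $m\to\infty$, the right side tends to a limit that is at most $4(1-y)$.
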